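\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{claim}{Claim}
\newtheorem{prop}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}

\title{Polarization by Clipping: A Short Proof That a Single Elite Pulls Opinion Toward the Majority Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elite that needs a majority, and does not know which policy it will want next, benefits from an evenly divided public. \citet{Kunievsky2025} formalizes this for a single elite that discounts an infinite future, faces i.i.d.\ binary shocks, wins tied votes, and pays a symmetric, strictly convex persuasion cost. In that model the value function peaks at an even split, optimal interventions move support weakly toward that split without crossing it, and the optimal policy is monotone. We give a shorter proof of the full result. Clipping both the inherited and the chosen support to an interval around the threshold never loses a vote and never raises a cost. Inserted into the Bellman equation, this gives one inequality that yields both the peak and the pull. Monotonicity follows from the usual exchange argument. The proof needs no invariant class of functions and no separate no-overshooting lemma, and it covers every optimal policy.
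\end{abstract}

\section{Introduction}\label{sec:intro}

Under majority rule, a large majority buys the same policy as a narrow one, but it is more expensive to reverse. An elite that can pay to move opinion, and whose preferred policy may change, therefore has a reason to keep the public near an even split. \citet{Kunievsky2025} calls this force the \emph{polarization pull} and uses it to study the consequences of cheaper, AI-assisted persuasion. The main theorem of that paper, its Proposition~1, establishes the pull for a single elite with an infinite horizon, together with the shape of the value function and the monotonicity of the optimal policy.

The original proof, the only earlier one we know, is indirect. It introduces the class of functions that peak at $\tfrac12$ and proves a no-overshooting lemma for continuation values in that class. It then shows that the Bellman operator preserves the class, by translating an optimal move and capping it at $\tfrac12$. Next it checks that the class is closed under uniform limits and so contains the fixed point. Finally, it returns to the lemma to obtain the pull. The detour arises because the pull is deduced from the peak, while preserving the peak uses the pull. \emph{Can both be read directly from the Bellman equation?}

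In this paper, we show that they can, under the same assumptions. We fix an interval containing $\tfrac12$ and replace each level of support by the nearest point of the interval. The key is to clip the \emph{inherited} support along with the chosen one. This can be done to any move, including one that retreats from the threshold or overshoots it, so no moves have to be ruled out beforehand. Clipping does no harm in the current period. Hence the largest loss of value it can cause, $D$, satisfies $D\le\beta D$, where $\beta<1$ is the discount factor. Thus $D\le0$, which gives the peak, and the strict case of the same comparison gives the pull.

This comparison replaces the lemma and Steps~2--4 of the original proof. Its other two steps are standard, and we keep them in short form: a contraction argument, now needed only for existence and uniqueness of the value function, and an exchange argument for monotonicity.

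The argument draws on three lines of earlier work. First, the model and the theorem are due to \citet{Kunievsky2025}, whose lemma already clips the current choice once the continuation value is known to be single-peaked. Second, truncating choices to save on adjustment costs is an established device. The closest work is \citet{DekelQuahSinander2025}, who use it to obtain comparative statics without convexity. Their dynamic Le Chatelier principle confines some optimal path, for a given sequence of parameters, between the initial action and a frictionless optimum. We borrow the device but invoke none of their results. Third, we use familiar tools of dynamic optimization. The bound $D\le\beta D$ is the discounting estimate behind the contraction argument of \citet{Blackwell1965}, and the exchange argument is that of \citet{Topkis1978}. The invariant-class method that we bypass is developed in \citet{StokeyLucas1989} and \citet{SmithMcCardle2002}. Our contribution is the combination of clipping and discounting that delivers the peak and the pull at once.

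Section~\ref{sec:single} sets out the model, illustrates clipping with two periods, and states the infinite-horizon result. Section~\ref{sec:conclusions} offers closing comments, and the Appendix contains the proofs.

\section{Single Elite}\label{sec:single}

We work in the model of \citet{Kunievsky2025}. Each period begins with a share $p\in[0,1]$ of the public supporting policy~$1$ over policy~$0$. The elite learns which policy $s\in\{0,1\}$ it currently prefers. These states are i.i.d., with $\Pr(s=1)=\pi\in(0,1)$. It then chooses a new share $q\in[0,1]$, pays $c(q-p)$, and carries $q$ into the next period. The majority determines policy and the elite breaks ties. Obtaining its preferred policy is worth $H>0$, so its current reward is
\[
R(s,q)=
\begin{cases}
H, & \text{if } s=1,\ q\ge\tfrac12,\quad\text{or}\quad s=0,\ q\le\tfrac12,\\
0, & \text{otherwise.}
\end{cases}
\]
The discount factor is $\beta\in(0,1)$. We maintain the original assumption on costs throughout.

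\begin{assumption}\label{ass:cost}
The function $c:\mathbb R\to\mathbb R_+$ is even and strictly convex, vanishes at $0$, and increases strictly on $[0,\infty)$.
\end{assumption}

Polarization is measured by closeness to $\tfrac12$. The analysis rests on one operation.

\begin{definition}[Clipping]
Given $a\in[0,1]$, let $I_a$ be the closed interval with endpoints $a$ and $\tfrac12$. For $q\in[0,1]$, write $\hat q$ for the point of $I_a$ nearest to $q$. In particular, $\hat a=a$.
\end{definition}

For all $s$, $p$ and $q$,
\begin{equation}\label{eq:clip}
R(s,q)\le R(s,\hat q)
\qquad\text{and}\qquad
c(\hat q-\hat p)\le c(q-p),
\end{equation}
and \emph{the cost inequality is strict when $p=a$ and $q\notin I_a$}. The reward inequality holds because $\hat q$ lies between $q$ and $\tfrac12$, and the set where $R(s,\cdot)=H$ is an interval containing $\tfrac12$. The cost inequality and its strict case hold because $|\hat q-\hat p|$ is the length of the part of the segment from $p$ to $q$ that lies in $I_a$.

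\subsection{A Two-Period Illustration}

The mechanism is easiest to see with two periods, although the main proof does not depend on this case. Starting from support $a$ in state $s$, the elite chooses $q$ today and $q_{s'}$ tomorrow in state $s'$, and earns
\begin{equation}\label{eq:two}
R(s,q)-c(q-a)+\beta\,\E_{s'}\big[R(s',q_{s'})-c(q_{s'}-q)\big].
\end{equation}

\begin{claim}[Two-period pull]\label{claim:two}
Every plan $(q,q_0,q_1)$ that maximizes \eqref{eq:two} has $q\in I_a$.
\end{claim}

Appendix~\ref{app:two} gives the proof. Intuitively, an elite that imitates a plan but stops at the edges of $I_a$ wins every vote that the plan wins, and it pays only for the movement inside $I_a$. This recovers Claim~2(ii) of \citet{Kunievsky2025} without solving the second-period problem.

\subsection{The Infinite Horizon}

With an infinite horizon, the value function is the bounded solution of the Bellman equation
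\begin{equation}\label{eq:bellman}
\begin{aligned}
V_s(p)&=\sup_{q\in[0,1]}\Psi(q;s,p),\\
\Psi(q;s,p)&:=R(s,q)-c(q-p)+\beta\big[\pi V_1(q)+(1-\pi)V_0(q)\big].
\end{aligned}
\end{equation}
An \emph{optimal policy} is any function $\sigma$ such that $\sigma(s,p)$ attains the supremum for all $s$ and $p$. For standard reasons, given in Appendix~\ref{app:exist}, there is exactly one bounded solution and an optimal policy exists. The following is Proposition~1 of \citet{Kunievsky2025}.

\begin{prop}[Peak, pull and monotonicity]\label{prop:main}
Under Assumption~\ref{ass:cost}, let $V$ be the bounded solution of \eqref{eq:bellman} and let $\sigma$ be any optimal policy. The following hold in each state $s$.
\begin{enumerate}
\item \textbf{Peak.} The function $V_s$ is nondecreasing on $[0,\tfrac12]$ and nonincreasing on $[\tfrac12,1]$, so $\tfrac12$ maximizes it.
\item \textbf{Pull and monotonicity.} At every $p\in[0,1]$,
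\[
\min\{p,\tfrac12\}\le\sigma(s,p)\le\max\{p,\tfrac12\}.
\]
Consequently $|\sigma(s,p)-\tfrac12|\le|p-\tfrac12|$ and $\sigma(s,\tfrac12)=\tfrac12$. Furthermore, $\sigma(s,\cdot)$ is nondecreasing on $[0,1]$, so that
\[
\begin{aligned}
\sigma(s,p)\le\sigma(s,\bar p)\le\tfrac12 &\qquad\text{when } p<\bar p\le\tfrac12,\\
\tfrac12\le\sigma(s,\bar p)\le\sigma(s,p) &\qquad\text{when } \tfrac12\le\bar p<p.
\end{aligned}
\]
\end{enumerate}
\end{prop}

Appendix~\ref{app:main} gives the proof. Its logic extends the two-period case. By \eqref{eq:clip}, any loss from clipping must come from the continuation value, and so it is a discounted loss of the same kind. Since losses are bounded, there can be none. Starting nearer the threshold, on the same side, is therefore weakly better. A move that leaves $I_p$ is strictly worse than its clipped version, because it costs more and gains nothing.

\begin{remark}
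The proof of the peak and the pull uses only \eqref{eq:clip} with its strict case, discounting, and the boundedness of $V$. It treats both sides of the threshold together, and it needs neither continuity nor the existence of a maximizer. Convexity is used only for monotonicity and, through the continuity of $c$, for the existence of an optimal policy.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

In the single-elite model, the peak of the value function and the polarization pull are the weak and strict forms of one comparison: confining opinion to an interval that contains the threshold keeps every victory and saves on persuasion. Like the original proposition, the result concerns the direction of movement and does not assert that support reaches an even split.

The proof also shows where undivided control matters. An elite can clip its own future choices but not those of a rival. The argument therefore does not apply to the two-elite game of \citet{Kunievsky2025}, in which moving away from the threshold can be optimal.

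\begin{thebibliography}{9}

\bibitem[Blackwell(1965)]{Blackwell1965}
D.~Blackwell. Discounted dynamic programming. \emph{Annals of Mathematical Statistics}, 36(1):226--235, 1965.

\bibitem[Dekel et~al.(2025)]{DekelQuahSinander2025}
E.~Dekel, J.~K.-H. Quah, and L.~Sinander. Comparative statics with adjustment costs and the Le Chatelier principle. \emph{Econometrica}, 93(2):661--694, 2025.

\bibitem[Kunievsky(2025)]{Kunievsky2025}
N.~Kunievsky. Polarization by design: How elites could shape mass preferences as AI reduces persuasion costs. arXiv:2512.04047, 2025.

\bibitem[Smith and McCardle(2002)]{SmithMcCardle2002}
J.~E. Smith and K.~F. McCardle. Structural properties of stochastic dynamic programs. \emph{Operations Research}, 50(5):796--809, 2002.

\bibitem[Stokey and Lucas(1989)]{StokeyLucas1989}
N.~L. Stokey and R.~E. Lucas, Jr., with E.~C. Prescott. \emph{Recursive Methods in Economic Dynamics}. Harvard University Press, 1989.

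\bibitem[Topkis(1978)]{Topkis1978}
D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2):305--321, 1978.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Claim \ref{claim:two}}\label{app:two}

Replace $(q,q_0,q_1)$ by $(\hat q,\hat q_0,\hat q_1)$. By \eqref{eq:clip}, no reward in \eqref{eq:two} falls and no cost rises. If $q\notin I_a$, the first-period cost falls strictly, so the plan was not optimal. \qed

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\paragraph{Step 1: The peak.}
Fix any $a\in[0,1]$, clip to $I_a$, and set
\[
D:=\sup_{s,p}\big[V_s(p)-V_s(\hat p)\big],
\]
which is finite because $V$ is bounded. Apply \eqref{eq:clip} to the reward and the cost in $\Psi$, and the definition of $D$ to the continuation value. For all $s$, $p$ and $q$, this gives
\begin{equation}\label{eq:key}
\Psi(q;s,p)\ \le\ \Psi(\hat q;s,\hat p)+\beta D\ \le\ V_s(\hat p)+\beta D.
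\end{equation}
Taking the supremum over $q$ yields $V_s(p)-V_s(\hat p)\le\beta D$. Hence $D\le\beta D$, and so $D\le0$. Whenever $a$ lies between $p$ and $\tfrac12$ we have $\hat p=a$, and therefore $V_s(p)\le V_s(a)$. This is part~1.

\paragraph{Step 2: The pull.}
Take $p=a$ and $q\notin I_a$. The cost inequality in \eqref{eq:clip} is then strict, and so is the first inequality in \eqref{eq:key}. Since $D\le0$, we obtain $\Psi(q;s,a)<V_s(a)$. Thus $\sigma(s,a)\in I_a$ for every $a$.

\paragraph{Step 3: Monotonicity.}
Let $p<\bar p$, and put $q=\sigma(s,p)$ and $\bar q=\sigma(s,\bar p)$. Add the inequalities $\Psi(q;s,p)\ge\Psi(\bar q;s,p)$ and $\Psi(\bar q;s,\bar p)\ge\Psi(q;s,\bar p)$. Everything but the costs cancels, leaving
\[
c(q-p)-c(\bar q-p)\ \le\ c(q-\bar p)-c(\bar q-\bar p).
\]
If $q>\bar q$, both sides are increments of $c$ over intervals of length $q-\bar q$, and the interval on the left-hand side starts at the larger point, $\bar q-p>\bar q-\bar p$. Strict convexity makes the left-hand side strictly larger, a contradiction. Hence $q\le\bar q$, which together with Step~2 gives part~2. \qed

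\subsection{Existence of the Value Function and an Optimal Policy}\label{app:exist}

The right-hand side of \eqref{eq:bellman} maps bounded functions to bounded functions, and it changes by at most $\beta\varepsilon$ when $V$ changes by at most $\varepsilon$ in the supremum norm. A contraction of a nonempty complete metric space has a unique fixed point (Banach's theorem), so \eqref{eq:bellman} has a unique bounded solution. This solution satisfies
\[
|V_s(p)-V_s(\bar p)|\le\sup_{q\in[0,1]}|c(q-p)-c(q-\bar p)|.
\]
Being convex on $\mathbb R$, the function $c$ is uniformly continuous on $[-1,1]$, so $V_s$ is continuous. Also, $R(s,\cdot)$ is $H$ times the indicator of a closed set. Thus $\Psi(\cdot;s,p)$ is upper semicontinuous and attains its supremum on $[0,1]$. \qed

\end{document}
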